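# An Elementary Analysis of Kernel Mirror Prox

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel mirror prox (KMP) solves convex-concave saddle-point problems that couple Hilbert-space variables with a probability measure. Dvurechensky and Zhu (2024) showed that its duality gap after $N$ iterations is $O(1/N)$. We prove their theorem in its general four-variable form, with their step size and constant, in less than a page. Besides the hypotheses, the proof uses only the obtuse-angle property of projections, the Cauchy–Schwarz inequality, and $\ln t\le t-1$. It needs neither a calculus for the entropy nor Pinsker's inequality. We also recover the stochastic rate $O(1/\sqrt N)$ with a doubled leading constant, and show by an example that the published stochastic bound needs a correction.

## 1 INTRODUCTION

Many learning problems can be posed as games in which one player chooses a probability measure. Examples include mixed equilibria of generative adversarial networks (Hsieh et al., 2019) and distributionally robust optimization with kernel constraints. Dvurechensky and Zhu (2024), cited below as DZ, study such games in the form

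$$\inf_{f\in H_f}\ \sup_{h\in H_h,\ \mu\in\mathcal M}F(f,h,\mu),\tag{1}$$

where $H_f,H_h$ are closed convex subsets of Hilbert spaces and $\mathcal M$ is a set of probability measures. Their main result is an $O(1/N)$ bound for KMP, which combines projected steps in $(f,h)$ with multiplicative steps in $\mu$. In their Theorem 4.5 the variable $h$ is absent. In its four-variable extension, Theorem B.5, our $f$ stands for their pair $(\theta,f)$.

The proof in DZ treats each variable separately. It proves a lemma for Hilbert steps and imports one for measure steps from Hsieh et al. (2019), who develop a differential calculus for the entropy and its conjugate. It then balances four remainder sums against sixteen cross terms.

The shortest other arguments we know follow Nemirovski (2004). Cohen et al. (2021, Lemma 1 and Proposition 1) give a compact finite-dimensional version, which starts from a differentiable, strongly convex regularizer. Bayraktar et al. (2026, Lemmas 3.1–3.3) treat a single measure variable. They obtain the three-point identity directly from the multiplicative update, check that the relative entropies stay finite, and apply Pinsker's inequality.

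We keep Nemirovski's scheme of adding two step inequalities and telescoping, and we simplify what it rests on. Densities are compared through their square roots, so the required curvature comes from $\ln t\le t-1$. The quantity that we telescope is affine in the comparison point and always finite. Both devices are known. The square-root inequalities are classical (Tsybakov, 2009, Section 2.4), and Soleymani and Piliouras (2026) use the Hellinger distance to analyze a different learning rule for games. Telescoping log-ratios is customary for multiplicative weights (Freund and Schapire, 1999).

This paper makes two contributions.

1. We prove Theorems 4.5 and B.5 of DZ from first principles, with one lemma covering all variables. The entropy calculus, the imported lemma and the blockwise remainders disappear. Relative to the best proof that can be assembled from the works above, the saving is more modest. It consists in removing Pinsker's inequality, which is the one nontrivial result such a proof quotes, and the finiteness checks.
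2. We prove the companion stochastic bound (DZ, Theorems 4.8 and B.7) with the same noise term and twice the leading term. We also show that the published leading term cannot be kept, whatever constant multiplies the noise term.

## 2 PRELIMINARIES

**Notation.** Let $\mathcal P$ be the set of almost everywhere positive probability densities on a domain $\Omega$. We identify measures with their densities. As in DZ, $\mathcal M\subseteq\mathcal P$ is a convex set in which the iterates remain. Continuity of the densities is not needed.

We stack the Hilbert variables as $x=(f,h)\in H:=H_f\times H_h$ and write a point of $H\times\mathcal P$ as $u=(x_u,\mu_u)$. A *direction* $\xi=(\xi^x,\xi^\mu)$ consists of a Hilbert vector and a bounded measurable function. Put

$$\langle\xi,u\rangle=\langle\xi^x,x_u\rangle+\int\xi^\mu\mu_u,\qquad
\|u\|^2=\|x_u\|^2+\|\mu_u\|_{L^1}^2,\qquad
\|\xi\|_*^2=\|\xi^x\|^2+\|\xi^\mu\|_{L^\infty}^2 .$$

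Then $\langle\xi,u-v\rangle\le\|\xi\|_*\|u-v\|$. The $L^1$ norm is the total variation norm of DZ. The numbered results are proved in the appendices.

### 2.1 Square Roots of Densities

Define

$$D(u,v)=\tfrac12\|x_u-x_v\|^2+\int\mu_u\ln\frac{\mu_u}{\mu_v},\qquad
\rho(u,v)^2=\tfrac12\|x_u-x_v\|^2+\|\sqrt{\mu_u}-\sqrt{\mu_v}\|_{L^2}^2 .$$

For $p,q\in\mathcal P$, the bound $\ln t\le t-1$ at $t=\sqrt{q/p}$ and the Cauchy–Schwarz inequality give, respectively,

$$\int p\ln\frac pq\ \ge\ 2\int(p-\sqrt{pq})=\|\sqrt p-\sqrt q\|_{L^2}^2,$$

$$\|p-q\|_{L^1}=\int|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)\ \le\ 2\|\sqrt p-\sqrt q\|_{L^2}.$$

Therefore

$$\tfrac14\|u-v\|^2\le\rho(u,v)^2\le D(u,v).\tag{2}$$

### 2.2 The Mirror Step and Its Progress

Let $\Pi_H$ be the projection onto $H$, which acts factor by factor. Taken together, the mirror steps of DZ form the map

$$P_z(\xi)=\Big(\Pi_H(x_z-\xi^x),\ \frac{\mu_z e^{-\xi^\mu}}{\int\mu_z e^{-\xi^\mu}}\Big).$$

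If $z$ and $v$ are linked by finitely many such steps, then $\ln(\mu_v/\mu_z)$ is bounded. The *progress* towards $u$ made by moving from $z$ to $v$ is the finite number

$$\Delta_u(z,v)=\langle x_v-x_z,x_u\rangle+\tfrac12\|x_z\|^2-\tfrac12\|x_v\|^2+\int\mu_u\ln\frac{\mu_v}{\mu_z}.$$

It is additive along paths, and $\Delta_u(z,v)+D(u,v)=D(u,z)$. Since $D\ge0$, we have

$$\Delta_u(z,w)+\Delta_u(w,v)=\Delta_u(z,v),\qquad \Delta_v(z,v)=D(v,z),\qquad \Delta_u(z,v)\le D(u,z).\tag{3}$$

## 3 CONVERGENCE OF KERNEL MIRROR PROX

We work under two hypotheses.

**Assumption 3.1.** $F$ is convex in $f$ and concave in $(h,\mu)$.

**Assumption 3.2.** $F$ is differentiable, $G(u):=(F'_f(u),-F'_h(u),-F'_\mu(u))$ is a direction, and $\|G(u)-G(v)\|_*\le\Lambda\|u-v\|$ on $H\times\mathcal M$.

DZ have $m=2$ or $m=4$ variables. They assume that each partial derivative changes by at most $L$ times the sum of the $m$ distances between corresponding variables. That sum is at most $\sqrt m\,\|u-v\|$, and there are $m$ partial derivatives. Their hypothesis therefore implies Assumption 3.2 with

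$$\Lambda=mL\le4L.\tag{4}$$

### 3.1 The Algorithm and Its Deterministic Analysis

> **Algorithm 1** (KMP; DZ, Algorithms 1 and 2). Choose $\tilde u_0\in H\times\mathcal M$ and $\eta>0$. For $k=0,\dots,N-1$, set
> $$u_k=P_{\tilde u_k}\big(\eta G(\tilde u_k)\big),\qquad \tilde u_{k+1}=P_{\tilde u_k}\big(\eta G(u_k)\big).$$
> Return $(\bar f_N,\bar h_N,\bar\mu_N)=\frac1N\sum_{k<N}u_k$.

For a nonempty set $U\subseteq H\times\mathcal M$, let

$$\mathrm{Gap}_U=\sup_{(f,h,\mu)\in U}\big[F(\bar f_N,h,\mu)-F(f,\bar h_N,\bar\mu_N)\big],\qquad R_U=\sup_{u\in U}D(u,\tilde u_0).$$

When $U$ is a compact product set, $\mathrm{Gap}_U$ is the duality gap of DZ. One estimate controls an iteration in all variables at once.

**Lemma 3.3.** *Let $z,u\in H\times\mathcal P$, let $a,b$ be directions, and put $w=P_z(a)$ and $v=P_z(b)$. Then*

$$\langle b,w-u\rangle\le\Delta_u(z,v)+\|b-a\|_*^2-\rho(w,z)^2 .$$

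In Algorithm 1 the last term absorbs the one before it, which gives the main theorem.

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, if $2\eta\Lambda\le1$, then for every $U$,*

$$\mathrm{Gap}_U\le\frac{R_U}{\eta N}.$$

*In particular, under the hypotheses of DZ and with $\eta=\frac1{16L}$,*

$$\mathrm{Gap}_U\le\frac{8L}{N}\sup_{(x,\mu)\in U}\Big(\|x-\tilde x_0\|^2+2\int\mu\ln\frac{\mu}{\tilde\mu_0}\Big).$$

Since $\|x-\tilde x_0\|^2$ is the sum of the squared distances in the Hilbert variables, this contains Theorems 4.5 and B.5 of DZ. The set $U$ need not be compact. By (4), their step size can also be multiplied by four for two variables, or by two for four variables. The bound then improves by the same factor.

*Remark 3.5 (Weaker smoothness).* The proof uses the Lipschitz condition only through $\eta\|G(u)-G(v)\|_*\le\rho(u,v)$. This can hold when Assumption 3.2 fails. For example, $F(\mu)=-\frac23\mu(A)^{3/2}$ has $G(\mu)=\sqrt{\mu(A)}\,\mathbf 1_A$. If $A$ and its complement have positive measure, this map is not Lipschitz in total variation. It is 1-Lipschitz for $\rho$, because $\sqrt{\mu(A)}=\|\mathbf 1_A\sqrt\mu\|_{L^2}$.

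### 3.2 The Stochastic Algorithm

Suppose now that Algorithm 1 receives $G(\tilde u_k)+\tilde\zeta_k$ and $G(u_k)+\zeta_k$ in place of the exact values.

**Assumption 3.6.** Conditionally on all earlier oracle calls, each error $\zeta$ satisfies $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|_*^2\le\sigma^2$.

In the notation of DZ, $\sigma^2$ is the sum of the variance bounds for the individual variables.

**Theorem 3.7.** *Under Assumptions 3.1, 3.2 and 3.6, if $4\eta\Lambda\le1$, then for every compact $U$,*

$$\mathbb E\,\mathrm{Gap}_U\le\frac{2R_U}{\eta N}+3\eta\sigma^2 .$$

*If $U$ is a single point, the factor 2 can be dropped.*

By (4), the step $\eta=1/(16L)$ is allowed. The choice $\eta=\min\{1/(4\Lambda),\sqrt{2R_U/(3\sigma^2N)}\}$ gives

$$\mathbb E\,\mathrm{Gap}_U\le\frac{8\Lambda R_U}{N}+2\sigma\sqrt{\frac{6R_U}{N}}.$$

Theorems 4.8 and B.7 of DZ assert the bound of Theorem 3.7 at $\eta=1/(16L)$ without the factor 2. Their proof takes expectations at a fixed comparison point, but the maximizer in $\mathrm{Gap}_U$ depends on the noise. Alacaoglu et al. (2019) discuss the same issue for another primal-dual method. Here it affects the statement as well as the proof.

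**Proposition 3.8.** *For every $C>0$ there are a two-variable problem satisfying the hypotheses of DZ's Theorem 4.8, an integer $N$ and a compact product set $U$ such that, with $\eta=1/(16L)$,*

$$\mathbb E\,\mathrm{Gap}_U>\frac{R_U}{\eta N}+C\eta\sigma^2 .$$

## 4 DISCUSSION

The deterministic rate of KMP follows from the explicit form of its steps and the comparison (2). Using (2) instead of Pinsker's inequality costs a factor of two in the largest admissible step, and the step size of DZ leaves room for this. We use Pinsker's inequality only in the stochastic analysis, where it serves to match the published coefficient 3. Proposition 3.8 shows that the factor 2 in Theorem 3.7 cannot be lowered to 1. We do not claim that 2 is optimal.

## A PROOF OF THE MAIN THEOREM

### A.1 Proof of Lemma 3.3

The projection defining $x_v$ satisfies $\langle x_z-b^x-x_v,\,x_u-x_v\rangle\le0$. The function $b^\mu+\ln(\mu_v/\mu_z)$ is constant, so its integral against $\mu_u-\mu_v$ vanishes. Hence

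$$\langle b,v-u\rangle\le\langle x_v-x_z,x_u-x_v\rangle+\int(\mu_u-\mu_v)\ln\frac{\mu_v}{\mu_z}=\Delta_u(z,v)-\Delta_v(z,v).$$

The same inequality for the step $w=P_z(a)$, with comparison point $v$, reads

$$\langle a,w-v\rangle\le\Delta_v(z,w)-\Delta_w(z,w).$$

Adding the two and using (3), we obtain

$$\langle b,w-u\rangle\le\Delta_u(z,v)+\langle b-a,w-v\rangle-D(v,w)-D(w,z).\tag{5}$$

By (2), we have $D(w,z)\ge\rho(w,z)^2$ and

$$\langle b-a,w-v\rangle\le2\|b-a\|_*\,\rho(v,w)\le\|b-a\|_*^2+D(v,w).$$

Substituting both into (5) proves the lemma. ∎

### A.2 Proof of Theorem 3.4

Apply Lemma 3.3 with $z=\tilde u_k$, $a=\eta G(\tilde u_k)$ and $b=\eta G(u_k)$, so that $w=u_k$ and $v=\tilde u_{k+1}$. By Assumption 3.2 and (2),

$$\|b-a\|_*\le2\eta\Lambda\,\rho(w,z)\le\rho(w,z).$$

Thus $\eta\langle G(u_k),u_k-u\rangle\le\Delta_u(\tilde u_k,\tilde u_{k+1})$, and summing with (3) gives

$$\eta\sum_{k<N}\langle G(u_k),u_k-u\rangle\le\Delta_u(\tilde u_0,\tilde u_N)\le D(u,\tilde u_0).$$

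Write $u=(f,h,\mu)$. The tangent inequalities at $u_k$ for convexity and concavity add up to

$$F(f_k,h,\mu)-F(f,h_k,\mu_k)\le\langle G(u_k),u_k-u\rangle.$$

The left side is convex in $u_k$, so averaging gives

$$F(\bar f_N,h,\mu)-F(f,\bar h_N,\bar\mu_N)\le\frac1N\sum_{k<N}\langle G(u_k),u_k-u\rangle.\tag{6}$$

The right side is at most $D(u,\tilde u_0)/(\eta N)$. Taking the supremum over $u\in U$ proves the first claim. The second follows because $\eta=1/(16L)$ gives $2\eta\Lambda\le\frac12$ by (4). ∎

## B PROOFS FOR THE STOCHASTIC ALGORITHM

Nothing in this appendix is used for Theorem 3.4.

### B.1 Proof of Theorem 3.7

Pinsker's inequality states that $\int p\ln(p/q)\ge\frac12\|p-q\|_{L^1}^2$ for probability densities $p,q$ (Tsybakov, 2009, Section 2.4). It gives $D(u,v)\ge\frac12\|u-v\|^2$, so (5) implies

$$\langle b,w-u\rangle\le\Delta_u(z,v)+\tfrac12\|b-a\|_*^2-\tfrac12\|w-z\|^2.\tag{7}$$

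In iteration $k$ we have $\|b-a\|_*\le\frac14\|w-z\|+\eta e_k$, where $e_k=\|\zeta_k-\tilde\zeta_k\|_*$ satisfies $\mathbb Ee_k^2\le4\sigma^2$. Since $(s/4+t)^2\le s^2+\frac54t^2$, summing (7) yields

$$\eta\sum_{k<N}\langle G(u_k)+\zeta_k,u_k-u\rangle\le D(u,\tilde u_0)+\tfrac58\eta^2\sum_{k<N}e_k^2.\tag{8}$$

The iterates have finite second moments, because $G$ and $\Pi_H$ are Lipschitz. For fixed $u$, each term $\langle\zeta_k,u_k-u\rangle$ therefore has mean zero. Together, (6) and (8) prove the claim for a single point.

For general $U$ we use the auxiliary sequence of Nemirovski et al. (2009) and Juditsky et al. (2011). Let $v_0=\tilde u_0$ and $v_{k+1}=P_{v_k}(-\eta\zeta_k)$. Summing (7) with $a=0$, $b=-\eta\zeta_k$ and $w=z=v_k$ gives

$$-\eta\sum_{k<N}\langle\zeta_k,v_k-u\rangle\le D(u,\tilde u_0)+\tfrac12\eta^2\sum_{k<N}\|\zeta_k\|_*^2 .$$

Adding this to (8) removes $u$ from the noise terms. By (6),

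$$\eta N\,\mathrm{Gap}_U\le2R_U+\sum_{k<N}\Big(\eta\langle\zeta_k,v_k-u_k\rangle+\tfrac58\eta^2e_k^2+\tfrac12\eta^2\|\zeta_k\|_*^2\Big).$$

Both $u_k$ and $v_k$ are determined before $\zeta_k$ is drawn. Each summand thus has expectation at most $(\frac52+\frac12)\eta^2\sigma^2$. ∎

### B.2 Proof of Proposition 3.8

In the example, two regions of tiny initial mass record the noise. Late in the run one of them takes over, and the noise decides which. This correlates the best comparison point with the noise.

**The problem.** On $[-\frac32,\frac32]$, let $s\in\{-1,0,1\}$ be the nearest-integer function. For $j\in\{-1,0,1\}$, let $\nu_j$ be a continuous probability density that is positive on $(j-\frac12,j+\frac12)$ and zero elsewhere. Fix an integer $d$ with $d\sqrt{3/(2\pi)}>C+3$. For a large integer $n$, put

$$N=n^5,\qquad\alpha=n^{-4},\qquad K=N-dn^4,\qquad F(f,\mu)=\int(s^2+\alpha fs)\,\mu\quad(f\in\mathbb R).$$

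All blockwise Lipschitz constants are at most $\alpha$, so we may take $L=1/16$ and $\eta=1$. Start from $\tilde f_0=0$ and $\tilde\mu_0\propto\nu_0+e^{-K}(\nu_1+\nu_{-1})$. The derivative $F'_\mu$ is exact. The errors $\tilde\zeta_k,\zeta_k$ in $F'_f$ are independent centered Gaussians of variance $\sigma^2=1/N$.

For now take $U=[-d,d]\times\{\nu_1,\nu_{-1}\}$, for which $R_U=K+d^2/2+o(1)$ as $n\to\infty$. We show that $N\,\mathbb E\,\mathrm{Gap}_U>R_U+C$ for large $n$, and make the two comparison densities positive at the end.

**The iterates.** Define

$$s_k=\int s\mu_k,\quad r_k=\mu_k\{s=0\},\quad S_k=-\sum_{j<k}\zeta_j,\quad g_k=\alpha\sum_{j<k}s_j,\quad y_k=\alpha\sum_{j<k}f_j,\quad t_k=y_k+\alpha\tilde f_k .$$

The updates give $\tilde f_k=S_k-g_k$ and $|f_k-\tilde f_k|\le\alpha+|\tilde\zeta_k|$, as well as

$$\mu_k\propto\nu_0+e^{k+1-K}\big(e^{t_k}\nu_1+e^{-t_k}\nu_{-1}\big).$$

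Hence

$$r_k=\frac1{1+2e^{k+1-K}\cosh t_k},\qquad s_k=(1-r_k)\tanh t_k .$$

Maximizing over $U$ gives

$$N\,\mathrm{Gap}_U=\sum_{k<N}r_k+|y_N|+d|g_N|\ \ge0.\tag{9}$$

Let $E$ be the event that $|S_k|\le\ln n$ and $|\tilde\zeta_k|\le1/n$ for all $k$. Gaussian tails and a union bound give $\mathbb P(E^c)=o(1/N)$. By (9), the event $E^c$ contributes at least $-o(1)$ to $\mathbb E[N\,\mathrm{Gap}_U-R_U]$. The pathwise estimates below hold uniformly on $E$, with constants depending only on $d$.

**The time of the takeover.** The trivial bound $|g_k|\le n$ gives $t_k=O(n^2)$. Consequently $1-r_k\le e^{-n^3/2}$ for $k\le K-n^3$, and $r_k\le e^{-n^3/2}$ for $k\ge K+n^3$.

Since $|s_k|\le1-r_k$, it follows that $g_k=O(1/n)$ for $k\le K+n^3$ and $g_k=O(1)$ for all $k$. Thus $\tilde f_k$ and $f_k=S_k-g_k+O(1/n)$ are both $O(\ln n)$. With $Y=\alpha\sum_{k<K}S_k$, we obtain

$$\begin{aligned}
&y_K=Y+O(1)=O(n\ln n),\\
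&t_k=y_K+o(1)&&\text{for }|k-K|\le n^3,\\
&y_k,\ t_k=Y+O(\ln n)&&\text{for }k\ge K.
\end{aligned}\tag{10}$$

Put $T=\lfloor K-|y_K|-2\rfloor$ and $\varphi(j)=1/(1+e^j)$. For $|k-K|\le n^3$ we have $2\cosh t_k\le e^{|y_K|+1}$, and so $r_k\ge\varphi(k-T)$. For all other $k$ the same bound holds up to an error $e^{-n^3/2}$. Since $\varphi(j)+\varphi(-j)=1$ and both $T$ and $N-T$ tend to infinity, $\sum_{k<N}r_k\ge T+\frac12-o(1)$. For large $n$, (9) therefore gives

$$N\,\mathrm{Gap}_U-K\ge|y_N|-|y_K|+d|g_N|-3.\tag{11}$$

**After the takeover.** The variable $Y$ is a centered Gaussian with variance $(1+o(1))n^2/3$, so $\mathbb P(|Y|\le\sqrt n)=O(n^{-1/2})$. By (10), the right side of (11) is at least $-O(\ln n)$. The event $E\cap\{|Y|\le\sqrt n\}$ therefore also contributes at least $-o(1)$.

On $E\cap\{|Y|>\sqrt n\}$, let $\varepsilon=\operatorname{sign}Y$. For $k\ge K$, both $y_k$ and $t_k$ have sign $\varepsilon$ and modulus at least $\sqrt n/2$. Hence $s_k=\varepsilon+o(1)$ for $k\ge K+n^3$, and $g_k=\varepsilon\alpha(k-K)+o(1)$ for $k\ge K$. Writing $Z=\alpha\sum_{K\le k<N}S_k$, we find

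$$|g_N|=d+o(1),\qquad |y_N|-|y_K|=\varepsilon\alpha\sum_{K\le k<N}f_k=\varepsilon Z-\tfrac12d^2+o(1).$$

On this event, (11) becomes $N\,\mathrm{Gap}_U-R_U\ge\varepsilon Z-3-o(1)$. The event has probability tending to one and $\mathbb EZ^2\le d^2$, so

$$N\,\mathbb E\,\mathrm{Gap}_U-R_U\ge\mathbb E[Z\operatorname{sign}Y]-3-o(1).$$

The pair $(Y,Z)$ is centered and jointly Gaussian, with covariance $(1+o(1))\,dn/2$. Therefore

$$\mathbb E[Z\operatorname{sign}Y]=\sqrt{\frac2\pi}\,\frac{\operatorname{Cov}(Y,Z)}{\sqrt{\operatorname{Var}Y}}\longrightarrow d\sqrt{\frac3{2\pi}}>C+3 .$$

Since $\eta=1$ and $\sigma^2=1/N$, the required strict inequality holds for large $n$.

**Positive comparison densities.** Fix such an $n$ and replace $\nu_{\pm1}$ in $U$ by $(1-\delta)\nu_{\pm1}+\delta\tilde\mu_0$. These densities are continuous and almost everywhere positive, as DZ require. By convexity of relative entropy, $R_U$ does not increase. The expected gap changes by at most $2\delta(1+\alpha\,\mathbb E|\bar f_N|)$, so the strict inequality persists for small $\delta>0$. ∎
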